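# Proper Efficiency and Isolated Minimizers of First Order up to a Change of Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a vector optimization problem with $C^{0,1}$ data, an isolated minimizer of first order is a strong properly efficient point, but not conversely. Only the second property is preserved by homeomorphisms of the decision space. We ask whether the two differ merely by the choice of coordinates. They do when the objective is continuous, the feasible set is closed, and both are semialgebraic or, more generally, definable in an o-minimal structure. Then one homeomorphism of $\mathbb R^n$ makes the objective $C^{0,1}$ and turns all strong properly efficient points, for all ordering cones, into isolated minimizers of first order. The reason is that every continuous definable map can be made locally Lipschitz and strongly metrically subregular at all points isolated in their fibres. For a $C^{k,1}$ objective, each properly efficient isolated minimizer of order $k+1$ can be transformed in this way separately. The order $k+1$ is the largest possible, and a problem built on Antoine's necklace shows that such points cannot always be transformed simultaneously.

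*Key words:* Vector optimization, Proper efficiency, Isolated minimizers, Dini derivatives, O-minimal structures, Metric subregularity.

*Math. Subject Classification:* 90C29, 90C46, 49J52, 14P10.

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ be continuous, and let $C\subsetneq\mathbb R^m$ and $K\subset\mathbb R^p$ be closed convex cones. We study the local solutions of
$$f(x)\to\min\nolimits_C,\qquad g(x)\in -K. \tag{1}$$

For $C^{0,1}$, that is locally Lipschitz, data, Ginchev, Guerraggio, Rocca [6] give a sufficient optimality condition in terms of Dini derivatives. The points it detects are isolated minimizers of first order, and they show that such points are properly efficient. These points are also strong, meaning that no other nearby feasible point is at least as good. The converse fails badly. If $n\ge m$ and $C\ne\{0\}$, a differentiable unconstrained problem has no isolated minimizers of first order at all, because $f'(x)u\in-C$ always has a solution $u\neq0$.

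Strong proper efficiency survives a substitution $x=\psi(v)$ with $\psi$ a homeomorphism, whereas the order of a minimizer does not. This suggests the question of the present paper. *Is a strong properly efficient point just an isolated minimizer of first order of a $C^{0,1}$ problem, written in other coordinates? If so, can the same coordinates serve all such points?*

The two demands on $\psi$ conflict. To create linear growth it must stretch, and to keep $f\circ\psi$ Lipschitz it must not stretch too much. Moreover, the efficient points usually form a continuum, so they cannot be handled in disjoint neighbourhoods.

Section 2 fixes the concepts. In Sections 3 and 4 we answer both questions affirmatively when $f$ and the feasible set are definable in an o-minimal structure. Once the constraint is rewritten as an equivalent scalar inequality, the condition of [6] in the new coordinates is necessary and sufficient for strong proper efficiency, with no constraint qualification. In Section 5 we take $f$ of class $C^{k,1}$, $k\ge1$, and properly efficient isolated minimizers of order $k+1$. Here the first answer is affirmative and the second is negative in general. Section 6 shows that the first answer can be negative for any higher order, and also for convex problems.

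Isolated minimizers go back to Auslender [1]; for vector problems see also Jiménez [10]. The passage from proper efficiency to isolated minimality is studied in Ginchev, Guerraggio, Rocca [6, 7], in fixed coordinates and under additional assumptions on the Dini derivative. Their second-order theory is in [8]. Zamani, Soleimani-damaneh [21] study proper efficiency under transformations of the objective space. The idea of improving a rate by a homeomorphism appears, for Lyapunov functions, in Grüne, Sontag, Wirth [9].

The closest results belong to tame geometry. Shiota [14, 15] makes a continuous definable *scalar* function on a compact set piecewise linear by a homeomorphism. This essentially settles the case $m=1$, but it has no analogue for maps, as $(x_1,x_1x_2)$ shows. Ohmoto, Shiota [12] make definable maps $C^1$ by flattening them, which gives no lower bound on growth. For *sets*, Valette [17, 18, 19] describes the Lipschitz structure, and Czapla [2] constructs locally Lipschitz, weakly bi-Lipschitz triangulations. Czapla's theorem is the essential part of our Theorem 1 when the map is a closed embedding. We pass from there to arbitrary continuous definable maps, whose fibres may change dimension.

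## 2 Concepts of optimality and changes of variables

We write $S$ for the unit sphere of $\mathbb R^n$, $d(y,X)$ for the distance from $y$ to $X$, and $C'$ for the positive polar cone of $C$. For a feasible point $x^0$ put
$$\varphi(x)=d\big(f(x)-f(x^0),\,-C\big).$$
This is the positive part of the oriented distance used in [6]. The following inequalities are required for all feasible $x$ near $x^0$. The point $x^0$ is

- a *strong $e$-minimizer* if $\varphi(x)>0$ for $x\ne x^0$;
- a *$p$-minimizer* (properly efficient point) if $\varphi(x)\ge a\|f(x)-f(x^0)\|$ for some $a>0$;
- an *isolated minimizer of order $\kappa$* if $\varphi(x)\ge A\|x-x^0\|^\kappa$ for some $A>0$.

A point with the first two properties is called a *strong $p$-minimizer*.

In [6] proper efficiency means that locally $f(x)-f(x^0)\notin-\operatorname{int}\tilde C$ for some closed convex cone $\tilde C$ with $C\setminus\{0\}\subset\operatorname{int}\tilde C$. For pointed $C\neq\{0\}$ the two definitions agree. Indeed, the unit vectors outside $-\operatorname{int}\tilde C$ form a compact set disjoint from $-C$, which yields $a$. Conversely, given $a$, let $\tilde C$ be generated by a small closed neighbourhood of a compact base of $C$. We use the inequality because it remains meaningful for non-pointed cones, compare [7].

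Put $K'(x^0)=\{\eta\in K'\mid\langle\eta,g(x^0)\rangle=0\}$ and $K(x^0)=(K'(x^0))'$. Following [6], the minimizers above are minimizers *in sense I*, which is our default. The corresponding minimizers of the unconstrained problem
$$(f(x),g(x))\to\min\nolimits_{C\times K(x^0)} \tag{2}$$
are minimizers of (1) *in sense II*. For feasible $x$ we have $g(x)-g(x^0)\in-K(x^0)$. Hence, for each of the three concepts, sense II implies sense I.

The Dini derivative $\Phi'_u(x^0)$ of a $C^{0,1}$ function $\Phi$ is the set of cluster points of $(\Phi(x^0+tu)-\Phi(x^0))/t$ as $t\to+0$. The sufficient condition of [6] reads
$$\mathbb S'_{0,1}:\qquad\begin{array}{c}\forall u\in S\ \ \forall (y,z)\in(f,g)'_u(x^0)\ \ \exists(\xi,\eta)\in C'\times K'(x^0):\\ \langle\xi,y\rangle+\langle\eta,z\rangle>0 .\end{array}$$
By [6, Theorem 6], *for $C^{0,1}$ data it holds at a feasible point if and only if that point is an isolated minimizer of first order in sense II.*

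A homeomorphism $x=\psi(v)$, global or local, transforms (1) into
$$f(\psi(v))\to\min\nolimits_C,\qquad g(\psi(v))\in-K. \tag{3}$$
We always write $x^0=\psi(v^0)$. The next statement limits what $\psi$ can achieve. Its first part is the argument of [6, Proposition 4].

**Proposition 1** *Let $f\circ\psi$ be Lipschitz near $v^0$, and let $v^0$ be an isolated minimizer of first order of (3). Then $x^0$ is a strong $p$-minimizer of (1). If $g\circ\psi$ is also Lipschitz near $v^0$, then for some $M$*
$$\|g(x)-g(x^0)\|\le M\|f(x)-f(x^0)\|\quad\text{for all feasible }x\text{ near }x^0. \tag{4}$$

**Proof** Let $L$ be the Lipschitz constant. For feasible $x=\psi(v)$ near $x^0$,
$$\varphi(x)\ge A\|v-v^0\|\ge (A/L)\|f(x)-f(x^0)\|.$$
This proves the first claim. The second follows from $\|g(x)-g(x^0)\|\le L\|v-v^0\|\le (L/A)\varphi(x)$ and $\varphi(x)\le\|f(x)-f(x^0)\|$. □

**Example 1** *Let $f(x)=(x_1+x_2^2,\,-x_1+x_2^2)$ and $C=\mathbb R^2_+$, without constraints. The points of the line $x_2=0$ are strong $p$-minimizers, and none is isolated of first order. The substitution $x_1=v_1$, $x_2=\operatorname{sign}(v_2)\sqrt{|v_2|}$ gives a $C^{0,1}$ problem in which all of them are.*

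Indeed, for $x^0$ on this line, $\max_i\,(f_i(x)-f_i(x^0))=|x_1-x_1^0|+x_2^2=|v_1-v_1^0|+|v_2|$.

## 3 $C^{0,1}$ coordinates for definable functions

Fix an o-minimal structure on the real field, see van den Dries [4]. The reader may replace "definable" by "semialgebraic" throughout. We use the standard facts on $C^1$ cell decomposition, dimension and uniform finiteness, with $\dim\emptyset=-\infty$. We also need two deeper theorems.

**(V)** *If $X\subset\mathbb R^N$ is definable with empty interior, then some definable bi-Lipschitz homeomorphism of $\mathbb R^N$ maps $X$ into the union of the graphs of finitely many definable Lipschitz functions $\alpha_1\le\dots\le\alpha_l$ on $\mathbb R^{N-1}$.* This is the regular vector theorem of Valette [17], [18, Theorem 2.2], expressed through Lipschitz graphs.

**(H)** *Definably homeomorphic compact polyhedra are piecewise linearly homeomorphic.* This is the o-minimal Hauptvermutung, see Shiota [14], [15, Theorem 2.1].

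Call a map $\Phi$ *sharp at $x^0$* if $\|\Phi(x)-\Phi(x^0)\|\ge A\|x-x^0\|$ for some $A>0$ and all $x$ near $x^0$. This is strong metric subregularity in the terminology of Dontchev, Rockafellar [3]. For $C^{0,1}$ maps it means that $0\notin\Phi'_u(x^0)$ for all $u\in S$, which is property $\mathbb P(x^0,u)$ of [6]. Compositions of continuous, everywhere sharp maps are everywhere sharp.

Let $E(\Phi)$ be the set of points $x$ that are isolated in their fibre $\Phi^{-1}(\Phi(x))$. In any coordinates, $\Phi$ can be sharp only at these points. We shall show that it can be made sharp at all of them.

The first lemma is a variant of Czapla [2, Theorem 3.11]. We prove the form we need by the same method. A set is *semilinear* if it is a finite Boolean combination of affine half-spaces. Projections of semilinear sets are semilinear.

**Lemma 1** *For definable sets $X_1,\dots,X_s\subset\mathbb R^N$ there is a definable homeomorphism $\tau$ of $\mathbb R^N$, locally Lipschitz and sharp at every point, such that all $\tau^{-1}(X_i)$ are semilinear.*

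**Proof** We use induction on $N$, the case $N=0$ being trivial. The boundaries of the $X_i$ have empty interior, so by (V) we may assume that they lie in the graphs of $\alpha_1\le\dots\le\alpha_l$. Put $\alpha_0=-\infty$ and $\alpha_{l+1}=+\infty$. Each interval $I_j(x)=\{x\}\times(\alpha_j(x),\alpha_{j+1}(x))$ is either contained in $X_i$ or disjoint from it. Let $\sigma$ be the homeomorphism of $\mathbb R^{N-1}$ given by induction for the sets
$$Z_j=\{x\mid\alpha_j(x)=\alpha_{j+1}(x)\},\qquad\{x\mid(x,\alpha_j(x))\in X_i\},\qquad\{x\mid I_j(x)\subset X_i\}.$$

For $1\le j<l$ put $a_j=(\alpha_{j+1}-\alpha_j)\circ\sigma$. Let $b_j(x)$ be the minimum of $1$ and the max-norm distance from $x$ to $\sigma^{-1}(Z_j)$, the distance to $\emptyset$ being $+\infty$. Then $b_j$ is Lipschitz, has a semilinear graph, and has the same zeros as $a_j$. Since $a_j$ is locally Lipschitz, on each bounded set $a_j\le Mb_j$ for some $M$.

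Put $\zeta_1=0$, $\zeta_{j+1}=\zeta_j+b_j$ and $c_j(x,t)=\min\{b_j(x),\max\{0,t-\zeta_j(x)\}\}$. Define
$$\theta(x,t)=\alpha_1(\sigma(x))+\min\{t,0\}+\sum_{j=1}^{l-1}\frac{a_j(x)\,c_j(x,t)}{b_j(x)}+\max\{t-\zeta_l(x),0\},$$
where a term with $b_j(x)=0$ is read as $0$. The function $ac/b$ has bounded partial derivatives on the convex cone $\{0\le a\le Mb,\ 0\le c\le b\}$ away from its vertex, so it is Lipschitz on this cone. Hence $\theta$ is locally Lipschitz.

For fixed $x$, the function $\theta(x,\cdot)$ is a piecewise affine bijection of $\mathbb R$, with slopes at least some $\mu(x)>0$. It sends $\zeta_j(x)$ to $\alpha_j(\sigma(x))$. Thus $\tau(x,t)=(\sigma(x),\theta(x,t))$ is a definable locally Lipschitz bijection, and a homeomorphism by invariance of domain. Each $\tau^{-1}(X_i)$ consists of parts of the graphs of the $\zeta_j$ and of the bands they bound, taken over semilinear sets. It is therefore semilinear.

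Finally, for $(x',t')$ near $(x,t)$ we have $A\|x'-x\|\le\|\sigma(x')-\sigma(x)\|$ and
$$\mu(x)|t'-t|\le|\theta(x,t')-\theta(x,t)|\le|\theta(x',t')-\theta(x,t)|+L\|x'-x\|.$$
So $\tau$ is sharp at $(x,t)$. □

Applied to the graph of $\Phi$, Lemma 1 gives growth of the pair $(\Phi(x),x)$, which says nothing about the growth of $\Phi$. The main step is to replace the second component by one that still separates the points of each fibre, but varies no faster than $\Phi$ at every point of $E(\Phi)$.

**Lemma 2** *Let $\Phi:\mathbb R^n\to\mathbb R^q$ be continuous and definable. There is a continuous definable $W:\mathbb R^n\to\mathbb R^n$ such that $W(x)-x$ is bounded, $(\Phi,W)$ is injective, and for each $x^0\in E(\Phi)$ there is $L$ with*
$$\|W(x)-W(x^0)\|\le L\|\Phi(x)-\Phi(x^0)\|\quad\text{for all }x\text{ near }x^0. \tag{5}$$

**Proof** Call $W$ *admissible* if it has all the stated properties except possibly (5). The identity is admissible. For admissible $W$ the map $(\Phi,W)$ is proper and injective, hence a homeomorphism onto its image. Let $\Sigma(W)$ be the definable set of points of $E(\Phi)$ at which (5) fails for every $L$.

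$1^0$. Let $G\subset E(\Phi)$ be a nonempty definable set such that $\Phi$ is injective on $G$ and $Y_0=\Phi(G)$ is a $C^1$ cell. Given an admissible $W$, we construct an admissible $\tilde W$ with
$$\Sigma(\tilde W)\subset\Sigma(W),\qquad\dim\big(\Sigma(\tilde W)\cap G\big)<\dim G. \tag{6}$$

For $y\in Y_0$ let $x(y)$ be its preimage in $G$, and put
$$s(y)=W(x(y)),\qquad r(y)=\min\Big\{1,\ \inf\{\|W(x)-s(y)\|\mid\Phi(x)=y,\ x\ne x(y)\}\Big\}.$$
Here $r(y)>0$, because $x(y)$ is isolated in its fibre and $(\Phi,W)$ is an embedding. The functions $s$ and $r$ are definable. Hence they are $C^1$ on a relatively open definable set $Y\subset Y_0$ with $\dim(Y_0\setminus Y)<\dim Y_0$.

After a permutation of coordinates, a $C^1$ cell is the graph of a definable $C^1$ map on an open subset of a coordinate subspace. So there are a definable open set $\Omega\supset Y$ in $\mathbb R^q$ and a definable $C^1$ retraction $\Omega\to Y$. In particular, $Y$ is closed in $\Omega$. Composing with the retraction, we extend $s$ and $r$ to $\Omega$.

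For $y\in\Omega$ and $w\in\mathbb R^n$ put $\rho(y)=\min\{r(y),d(y,\mathbb R^q\setminus\Omega)\}>0$ and
$$\lambda(y,w)=\min\Big\{1,\ \max\Big\{d(y,Y),\ \frac{2\|w-s(y)\|}{\rho(y)}-1\Big\}\Big\},$$
$$T(y,w)=s(y)+\lambda(y,w)\,(w-s(y)).$$
For $y\notin\Omega$ put $T(y,w)=w$. We take $\tilde W(x)=T(\Phi(x),W(x))$, which is definable.

$2^0$. We check continuity and the first part of (6). If $y\in\Omega$ and $\|w-s(y)\|\ge\rho(y)$, then $T(y,w)=w$. Therefore, for all $(y,w)$,
$$\|T(y,w)-w\|\le\min\{1,\ d(y,\mathbb R^q\setminus\Omega)\}. \tag{7}$$
Consequently, near each point $(y^0,w^0)$ we have, for some $L$,
$$\|T(y,w)-T(y^0,w^0)\|\le L\big(\|y-y^0\|+\|w-w^0\|\big).$$
For $y^0\notin\Omega$ this follows from (7). For $y^0\in\Omega$ it holds because $T$ is locally Lipschitz on $\Omega\times\mathbb R^n$. Thus $\tilde W$ is continuous and satisfies (5) wherever $W$ does. By (7), $\tilde W(x)-x$ is bounded.

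$3^0$. We check that $\tilde W$ is injective on each fibre $\Phi^{-1}(y)$. If $y\notin\Omega$, then $\tilde W=W$ on the fibre. The same holds if $y\in Y$, since each $x$ in the fibre has either $W(x)=s(y)$ or $\|W(x)-s(y)\|\ge r(y)\ge\rho(y)$. If $y\in\Omega\setminus Y$, then $d(y,Y)>0$. In this case $\lambda(y,w)$ is a positive nondecreasing function of $\|w-s(y)\|$, so $T(y,\cdot)$ is injective. Hence $\tilde W$ is admissible.

$4^0$. Let $y^0\in Y$ and $x^0=x(y^0)$. For $x$ near $x^0$ the point $y=\Phi(x)$ lies in $\Omega$, and $\|W(x)-s(y)\|<\rho(y)/2$ by continuity. Thus $\lambda(y,W(x))\le d(y,Y)\le\|y-y^0\|$, whence
$$\|\tilde W(x)-\tilde W(x^0)\|\le\|s(y)-s(y^0)\|+\|y-y^0\|\le L\|y-y^0\|.$$
So $\Phi$ maps $\Sigma(\tilde W)\cap G$ into $Y_0\setminus Y$. Definable bijections preserve dimension, and (6) follows.

$5^0$. Suppose that $W$ is admissible and $\Sigma(W)\ne\emptyset$. The sets $E(\Phi)\cap\Phi^{-1}(y)$ form a definable family of discrete sets, so they are finite with bounded cardinality. Ordering them lexicographically, we split $\Sigma(W)$ into finitely many definable sets on which $\Phi$ is injective. Decomposing their images into $C^1$ cells, we obtain a finite partition of $\Sigma(W)$ into sets $G$ as in $1^0$.

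The assumptions on $G$ do not involve $W$, so we can apply $1^0$ to these sets in succession. The result is an admissible $W^*$ with $\dim\Sigma(W^*)<\dim\Sigma(W)$. Starting from the identity, after at most $n+1$ such rounds we reach $\Sigma=\emptyset$. □

**Theorem 1** *Let $\Phi:\mathbb R^n\to\mathbb R^q$ be continuous and definable. There is a definable homeomorphism $\psi$ of $\mathbb R^n$ such that $\Phi\circ\psi$ is $C^{0,1}$ and is sharp at every point that is isolated in its fibre.*

**Proof** Take $W$ from Lemma 2 and put $\Psi=(\Phi,W)$ and $N=q+n$. Let $\iota_j$ be the inverse stereographic projection of $\mathbb R^j$ onto the sphere $\mathbf S^j\subset\mathbb R^{j+1}$ minus its pole $\infty_j$. Since $\Psi$ is proper and injective, the definable set
$$X=\iota_N(\Psi(\mathbb R^n))\cup\{\infty_N\}$$
is definably homeomorphic to $\mathbf S^n$.

Apply Lemma 1 to $X\subset\mathbb R^{N+1}$. The set $\Pi=\tau^{-1}(X)$ is compact and semilinear, so it is a compact polyhedron. By (H) it is piecewise linearly homeomorphic to the boundary of the cube $[-1,1]^{n+1}$. A piecewise linear homeomorphism of compact polyhedra is semialgebraic and bi-Lipschitz, and so is the radial projection of $\mathbf S^n$ onto that boundary. We obtain a semialgebraic bi-Lipschitz homeomorphism $\beta:\mathbf S^n\to\Pi$. After a rotation of $\mathbf S^n$ we have $\tau(\beta(\infty_n))=\infty_N$.

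Now $\chi=\iota_N^{-1}\circ\tau\circ\beta\circ\iota_n$ is a definable homeomorphism of $\mathbb R^n$ onto $\Psi(\mathbb R^n)$, locally Lipschitz and sharp at every point. Put $\psi=\Psi^{-1}\circ\chi$. Then $\chi=(\Phi\circ\psi,W\circ\psi)$, so $\Phi\circ\psi$ is $C^{0,1}$. If $\psi(v^0)\in E(\Phi)$, then (5) gives, for $v$ near $v^0$,
$$A\|v-v^0\|\le\|\chi(v)-\chi(v^0)\|\le(1+L)\,\|\Phi(\psi(v))-\Phi(\psi(v^0))\|.\qquad\square$$

**Remark 1** The restriction of a real analytic map on $\mathbb R^n$ to an open ball is definable in the o-minimal structure of globally subanalytic sets. The ball is semialgebraically homeomorphic to $\mathbb R^n$. Hence Theorem 1 also applies to analytic maps, with $\psi$ mapping $\mathbb R^n$ onto any prescribed open ball.

## 4 First-order conditions for definable problems

For definable data, a single $\psi$ achieves everything that Proposition 1 allows. The cones need not be definable.

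**Theorem 2 (First-order conditions)** *Let $f$ and $g$ be continuous and definable. There is a definable homeomorphism $\psi$ of $\mathbb R^n$ such that $f\circ\psi$ and $g\circ\psi$ are $C^{0,1}$, and the following holds for all cones $C$, $K$ as in (1) and all feasible points $x^0=\psi(v^0)$.*

**(Sense I)** *The point $v^0$ is an isolated minimizer of first order of (3) if and only if $x^0$ is a strong $p$-minimizer of (1) satisfying (4).*

**(Sense II)** *Problem (3) satisfies $\mathbb S'_{0,1}$ at $v^0$ if and only if $x^0$ is a strong $p$-minimizer of (1) in sense II.*

**Proof** Apply Theorem 1 to $\Phi=(f,g)$. Recall that $\mathbb S'_{0,1}$ characterizes the isolated minimizers of first order in sense II. Both "only if" statements therefore follow from Proposition 1, applied to (1) and to (2).

Let $x^0$ be a strong $p$-minimizer in either sense. The points of its $\Phi$-fibre are feasible and have the same value of $f$, so $x^0\in E(\Phi)$. Hence $\|\Phi(x)-\Phi(x^0)\|\ge A\|v-v^0\|$ for $x=\psi(v)$ near $x^0$. In sense I, (4) gives for feasible $x$
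$$\varphi(x)\ge a\|f(x)-f(x^0)\|\ge\frac{a}{1+M}\|\Phi(x)-\Phi(x^0)\|\ge\frac{aA}{1+M}\|v-v^0\|.$$
In sense II, for all $x$ near $x^0$,
$$d\big(\Phi(x)-\Phi(x^0),-(C\times K(x^0))\big)\ge a\|\Phi(x)-\Phi(x^0)\|\ge aA\|v-v^0\|.\qquad\square$$

Condition (4) is void for unconstrained problems. It fails for $f(x)=x^2$, $g(x)=x$, $C=K=\mathbb R_+$ and $x^0=0$. However, both (4) and the difference between the two senses come only from the way the feasible set $F=g^{-1}(-K)$ is described. For $F\neq\emptyset$ put
$$\gamma(x)=\min_{b\in F}\big(\|x-b\|+\|f(x)-f(b)\|\big).$$
The minimum is attained, and $|\gamma(x)-\gamma(x')|\le\|x-x'\|+\|f(x)-f(x')\|$. Thus $\gamma$ is continuous, and the constraint in (1) is equivalent to $\gamma(x)\in-\mathbb R_+$.

**Theorem 3** *Let $f$ be continuous and definable, and let the feasible set $F$ be nonempty, closed and definable. There is a definable homeomorphism $\psi$ of $\mathbb R^n$ such that $f\circ\psi$ and $\gamma\circ\psi$ are $C^{0,1}$, and for every cone $C$ as in (1) and every $x^0=\psi(v^0)\in F$ the following are equivalent:*

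(i) *$x^0$ is a strong $p$-minimizer of (1);*

(ii) *$v^0$ is an isolated minimizer of first order of (3);*

(iii) *the problem $f(\psi(v))\to\min_C$, $\gamma(\psi(v))\in-\mathbb R_+$ satisfies $\mathbb S'_{0,1}$ at $v^0$.*

**Proof** Take $\psi$ from Theorem 2 for the pair $(f,\gamma)$. Since sense II implies sense I, (iii) implies (ii). By Proposition 1, (ii) implies (i).

Assume (i). For $x$ near $x^0$ let $b\in F$ attain the minimum in $\gamma(x)$. Since $\|x-b\|\le\gamma(x)$ and $\gamma(x^0)=0$, the point $b$ is also near $x^0$. Therefore
$$\|f(x)-f(x^0)\|\le\gamma(x)+\|f(b)-f(x^0)\|\le\gamma(x)+\frac{\varphi(b)}{a}\le\gamma(x)+\frac{\varphi(x)+\gamma(x)}{a}.$$
For the constraint $\gamma$ we have $K(x^0)=\mathbb R_+$. The distance from the vector $(f(x)-f(x^0),\gamma(x))$ to $-(C\times\mathbb R_+)$ equals $(\varphi(x)^2+\gamma(x)^2)^{1/2}$. By the last estimate, this is at least a fixed positive multiple of the norm of that vector. It vanishes only if $x\in F$ and $\varphi(x)=0$, that is, only at $x=x^0$. So $x^0$ is a strong $p$-minimizer in sense II for $(f,\gamma)$, and Theorem 2 gives (iii). □

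As noted in the Introduction, $C^{0,1}$ cannot be replaced here by $C^1$. Nor can the growth constant be made locally independent of the minimizer.

**Example 2** *Let $\Phi(x)=\|x\|^2(1,x_1,x_2)$ on $\mathbb R^2$, $f=(\Phi,-\Phi)$ and $C=\mathbb R^6_+$, without constraints. Every point is a strong $p$-minimizer with $a=1/\sqrt2$. Yet if $f\circ\psi$ is $C^{0,1}$, the points near $\psi^{-1}(0)$ cannot all be isolated minimizers of first order with a common constant $A$.*

The first claim holds because $\Phi$ is injective and $\varphi(x)=\|\Phi(x)-\Phi(x^0)\|$. Suppose a common $A$ exists. The curve $\vartheta\mapsto\Phi(r\cos\vartheta,r\sin\vartheta)$ has speed $r^3$. So for small $r$ the loop $\psi^{-1}(r\cos\vartheta,r\sin\vartheta)$ has pointwise Lipschitz constant at most $r^3/A$ everywhere, and length at most $2\pi r^3/A$. It winds around $\psi^{-1}(0)$ at distance at least $r^2/L$, where $L$ is a local Lipschitz constant of $\Phi\circ\psi$. Its length is thus at least $2\pi r^2/L$, a contradiction as $r\to0$.

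## 5 Problems with $C^{k,1}$ data

Let $k\ge1$. A function is $C^{k,1}$ if its $k$-th derivative exists and is locally Lipschitz. No definability is assumed in this section. We write $\lesssim$ and $\asymp$ for one-sided and two-sided inequalities up to positive constant factors.

**Theorem 4** *Let $f$ be $C^{k,1}$ and $x^0\in\mathbb R^n$. There is a semialgebraic homeomorphism $\psi$ of $\mathbb R^n$ with $\psi(0)=x^0$, depending only on $x^0$, $k$ and the Taylor polynomial of $f$ of degree $k$ at $x^0$, with the following properties. The function $f\circ\psi$ is $C^{0,1}$. For any $C$, $K$, $g$ with $x^0$ feasible, $0$ is an isolated minimizer of first order of (3) if and only if $x^0$ is both a $p$-minimizer and an isolated minimizer of order $k+1$ of (1).*

**Proof** Assume $x^0=0$ and $f(0)=0$. Write $f=P+R$, where $P$ is the Taylor polynomial. On each ball about $0$ we have $\|R(x)\|\lesssim\|x\|^{k+1}$ and $\|R'(x)\|\lesssim\|x\|^k$.

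The map $H(x)=\|x\|^kx$ is a semialgebraic homeomorphism of $\mathbb R^n$, with $\|H'(x)^{-1}\|\le\|x\|^{-k}$ for $x\ne0$. So $R\circ H^{-1}$ is continuous and has bounded derivative on each punctured ball about $0$. It is therefore $C^{0,1}$.

Apply Theorem 1 to the injective semialgebraic map $(P,H)$, and translate $v$ so that $\psi(0)=0$. Then
$$f\circ\psi=P\circ\psi+(R\circ H^{-1})\circ(H\circ\psi)$$
is $C^{0,1}$. For $x=\psi(v)$ near $0$,
$$\|v\|\asymp\|P(x)\|+\|x\|^{k+1}\asymp\|f(x)\|+\|x\|^{k+1}.$$
Hence $\|v\|\lesssim\varphi(x)$ on the feasible points near $0$ if and only if both $\|f(x)\|\lesssim\varphi(x)$ and $\|x\|^{k+1}\lesssim\varphi(x)$ there. □

Applying Theorem 4 to problem (2) gives a first-order test for properly efficient minimizers of higher order.

**Corollary 1** *Let $f$, $g$ be $C^{k,1}$, let $x^0$ be feasible, and let $\psi$ be given by Theorem 4 for the function $(f,g)$. Then (3) has $C^{0,1}$ data. It satisfies $\mathbb S'_{0,1}$ at $0$ if and only if $x^0$ is, in sense II, a $p$-minimizer and an isolated minimizer of order $k+1$.*

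In contrast to Section 4, the homeomorphism now depends on the minimizer. There is a topological obstruction to removing this dependence, even if $f\circ\psi$ is not required to be Lipschitz.

**Theorem 5** *For every $k\ge1$ there are a $C^{k,1}$ function $f:\mathbb R^3\to\mathbb R^2$ and a compact set $X\subset\mathbb R^3$ such that, for the unconstrained problem with $C=\mathbb R^2_+$:*

(i) *every point of $X$ is a $p$-minimizer and an isolated minimizer of order $k+1$;*

(ii) *there is no homeomorphism $\psi$ of $\mathbb R^3$ for which all points of $\psi^{-1}(X)$ are isolated minimizers of first order of $f\circ\psi$.*

**Proof** $1^0$. Let $X$ be the self-similar Antoine's necklace of Fletcher, Wu [5, Section 3.2]. For a sufficiently large even integer $\nu>16$, it is a Cantor set in $\mathbb R^3$ that is the disjoint union of $\nu$ similar copies of itself with ratio $4/\nu$. Its complement contains a non-contractible loop, see Rolfsen [13].

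Each $x\in X$ has an address $(\omega_0,\omega_1,\dots)$ with $\omega_j\in\{0,\dots,\nu-1\}$. If the addresses of $x$ and $x'$ first differ in place $j$, then $\|x-x'\|\asymp(4/\nu)^j$. Put $\mu=(4/\nu)^{k+1}$, so that $\nu\mu\le16/\nu<1$, and define $h(x)=\sum_j\omega_j\mu^j$. For such $x$, $x'$,
$$\frac{1-\nu\mu}{1-\mu}\,\mu^j\le|h(x)-h(x')|\le\frac{\nu-1}{1-\mu}\,\mu^j.$$
Therefore
$$|h(x)-h(x')|\asymp\|x-x'\|^{k+1},\qquad x,x'\in X. \tag{8}$$
The set $h(X)$ is covered by $\nu^j$ intervals of length $\lesssim\mu^j$, so it has Lebesgue measure zero.

$2^0$. We extend $h$ as in the classical example of Whitney [20]. By (8) and the Whitney extension theorem (Stein [16, Chapter VI, Theorem 4]), $h$ extends to a function on $\mathbb R^3$ with Lipschitz $k$-th derivative, whose derivatives of orders $1,\dots,k$ vanish on $X$. In particular $|h(x)-h(b)|\lesssim\|x-b\|^{k+1}$ for $b\in X$ and $x\in\mathbb R^3$.

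Let $\delta$ be the $(k+1)$-th power of the regularized distance to $X$ [16, Chapter VI, Theorem 2]. Then $\delta\asymp d(\cdot,X)^{k+1}$. Off $X$ the function $\delta$ is smooth, and its derivatives of order $j\le k+1$ are $\lesssim d(\cdot,X)^{k+1-j}$ in norm. Hence $\delta$ is $C^{k,1}$. Put
$$f=(\delta+h,\ \delta-h).$$

For $x^0\in X$ and $x\in\mathbb R^3$ we have
$$\varphi(x)\ge\max_i\,(f_i(x)-f_i(x^0))=\delta(x)+|h(x)-h(x^0)|\ge\|f(x)-f(x^0)\|/\sqrt2 .$$
If $b\in X$ is a point nearest to $x$, then by (8)
$$\|x-x^0\|^{k+1}\lesssim\|x-b\|^{k+1}+|h(b)-h(x^0)|\lesssim\|x-b\|^{k+1}+|h(x)-h(x^0)|\lesssim\varphi(x).$$
This proves (i).

$3^0$. Suppose that a homeomorphism $\psi$ as in (ii) exists, and put $V=\psi^{-1}(X)$. On $X$ we have $f=(h,-h)$. So $V$ is the union over $j\in\mathbb N$ of the sets $V_j$ of those $v\in V$ for which
$$\|v'-v\|\le j\,|h(\psi(v'))-h(\psi(v))|\quad\text{whenever }v'\in V,\ \|v'-v\|\le1/j.$$
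Split $V_j$ into finitely many parts of diameter at most $1/j$. Each part is a Lipschitz image of a subset of the null set $h(X)$. Thus the compact set $V$ has one-dimensional Hausdorff measure zero.

$4^0$. The complement of such a set in $\mathbb R^3$ is simply connected, see Martio, Rickman, Väisälä [11]. We recall the argument. A loop in $\mathbb R^3\setminus V$ may be assumed polygonal. It then bounds a singular disc $D$ made of finitely many triangles. For $r\le1$ the $r$-neighbourhood of $D$ has volume $\lesssim r$. Covering $V$ by balls whose radii have arbitrarily small sum, we see that $\{v-z\mid v\in V,\ z\in D\}$ has volume zero. Hence there are arbitrarily small translations that move $D$ off $V$, and the loop is contractible.

But $\psi$ maps $\mathbb R^3\setminus V$ homeomorphically onto $\mathbb R^3\setminus X$, which contains a non-contractible loop. This contradiction proves (ii). □

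## 6 Obstructions at a single point

In this section the problem is unconstrained. Call $x^0$ *reducible to first order* if, for some local homeomorphism $\psi$, the function $f\circ\psi$ is Lipschitz and has $v^0$ as an isolated minimizer of first order. For one variable there is an exact criterion.

**Proposition 2** *Let $f:\mathbb R\to\mathbb R^m$ be $C^{0,1}$, and let $x^0$ be a strong $p$-minimizer. Let $\ell(x)$ be the length of the curve $f$ between $x^0$ and $x$. Then $x^0$ is reducible to first order if and only if $\ell(x)\lesssim\|f(x)-f(x^0)\|$ near $x^0$.*

**Proof** Length does not depend on the parametrization. So if $x^0$ is reducible, then
$$\ell(x)\le L|v-v^0|\le(L/A)\varphi(x)\le(L/A)\|f(x)-f(x^0)\|.$$
Conversely, put $v(x)=\int_{x^0}^x\big(\|f'(t)\|+\|f(t)-f(x^0)\|\big)\,dt$. This function is strictly increasing near $x^0$, and its inverse $\psi$ makes $f\circ\psi$ Lipschitz with constant $1$. Moreover,
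$$|v(x)|\le(1+|x-x^0|)\,\ell(x)\lesssim\|f(x)-f(x^0)\|\lesssim\varphi(x).\qquad\square$$

It follows that the order in Theorem 4 cannot be raised, and that smoothness cannot replace definability in Theorem 3.

**Example 3** *Let $C=\mathbb R_+$ and $\kappa>k+1$. Define $f(0)=\tilde f(0)=0$ and, for $x\ne0$,*
$$f(x)=|x|^\kappa+|x|^{k+1}\sin^2\ln|x|,\qquad\tilde f(x)=e^{-2/x^2}+e^{-1/x^2}\sin^2(1/x).$$
*Then $0$ is a strong $p$-minimizer of the $C^{k,1}$ function $f$ and of the $C^\infty$ function $\tilde f$, and for $f$ it is isolated of order $\kappa$. In neither case is it reducible to first order.*

For $f$ and $x_j=e^{-\pi j}$ we have $f(x_j)=x_j^\kappa$, while $\ell(x_j)\ge f(e^{-\pi/2}x_j)\ge(e^{-\pi/2}x_j)^{k+1}$. For $\tilde f$ and $x_j=1/(\pi j)$ we have $\tilde f(x_j)=e^{-2\pi^2j^2}$, while $\ell(x_j)\ge e^{-\pi^2(j+1/2)^2}$. In both cases the criterion of Proposition 2 fails.

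A strong minimizer $x^0$ of a *scalar* convex function is always reducible. The substitution $v=(f(x)-f(x^0))(x-x^0)/\|x-x^0\|$ turns $f$ into $f(x^0)+\|v\|$. With two convex objectives this is no longer true.

**Example 4** *For $j\ge3$ and $1\le i\le2j$ let $e^{ji}=(\cos(\pi i/j),\sin(\pi i/j))$ and*
$$h_{ji}(x)=2^{-j^2}\max\{0,\ \langle e^{ji},x\rangle-1/j\},\qquad x\in\mathbb R^2.$$
*Let $f_1$ be the sum of all $h_{ji}$ with $i$ odd, and $f_2$ the sum of those with $i$ even. Both are convex and Lipschitz. For $C=\mathbb R^2_+$ the origin is a strong $p$-minimizer of $f=(f_1,f_2)$ that is not reducible to first order.*

We have $f(0)=0$, and $f(x)\in\mathbb R^2_+\setminus\{0\}$ for $x\ne0$. Thus $\varphi=\|f\|$, and the origin is a strong $p$-minimizer. Put $t_j=2^{-j^2}j^{-4}$ and $\varepsilon_j=\sum_{l>j}2l\,2^{-l^2}$, so that $\varepsilon_j/t_j\to0$.

Let $x$ lie on the ray through $e^{ji}$, with $\|f(x)\|<2^{-j^2}j^{-3}$. Then $\|x\|<1/j+j^{-3}$. This number is at most $1/(j-1)$, and its product with $\cos(\pi/j)$ is at most $1/j$. So $h_{ji}$ is the only term with first index at most $j$ that can be nonzero at $x$. The component of $f(x)$ not containing $h_{ji}$ is therefore at most $\varepsilon_j$.

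Suppose now that $\psi(0)=0$, that $f\circ\psi$ has Lipschitz constant $L$, and that $\|f(\psi(v))\|\ge A\|v\|$ near $0$. The image under $\psi$ of the circle $\|v\|=t_j$ winds around the origin. Hence the circle contains $2j$ successive points whose images lie on successive rays $\mathbb R_+e^{ji}$. At these points $At_j\le\|f\circ\psi\|\le Lt_j$. For large $j$, the first and the second component of $f\circ\psi$ are alternately at most $\varepsilon_j$ there. Consecutive values thus differ by at least $At_j-2\varepsilon_j$, and
$$(2j-1)(At_j-2\varepsilon_j)\le2\pi Lt_j .$$
This is false for large $j$.
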